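\documentclass[a4paper,10pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcQ}{\mathcal{Q}}
\newcommand{\tf}{\tilde f}
\newcommand{\tg}{\tilde g}
\newcommand{\ts}{\tilde s}
\newcommand{\tR}{\tilde R}
\newcommand{\tr}{\tilde r}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Learning to Ask on a Budget:\\ Two Examples per Loss Are Necessary and Sufficient for Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Learning to Ask (LtA), a classifier may request human feedback on at most a fraction $\beta$ of its inputs. Pugnana et al.\ proved that a joint surrogate loss is consistent for classes closed under scaling, provided that some hypothesis makes no errors and the budget is ignored. We obtain a guarantee without either restriction. We first show that, for $0<\beta<1$, no loss evaluated on one example at a time can provide it, even in the realisable case. We then give a loss on pairs of examples whose excess risk bounds the excess error over the best feasible hypothesis in the class. The bound has constant one, contains no minimisability gap, and holds for every distribution, budget and number of labels. It implies both realisable consistency and Bayes-consistency. The pairwise loss is unbounded, and we prove that this is unavoidable. For losses in $[0,1]$ on batches of $m\ge2$ examples and a fixed budget, the smallest additive error in a consistency bound with constant $C$ is $\Theta(1/(mC))$. We also determine its dependence on $\beta$.
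\end{abstract}

\section{Introduction}

A Machine Learning model often works next to a person who knows something that it does not. A radiologist, for instance, can describe a finding or report how sure they are of it, and the model can use this to make a better prediction. Every request takes up the radiologist's time, so a hospital can afford to make one for only a share of its patients.

Pugnana et al.~\cite{pugnana} formalise this situation as \emph{Learning to Ask} (LtA). A standard predictor $f$ sees the input, an enriched predictor $g$ also sees the human feedback, and a selector $s$ chooses between them. The aim is to minimise the error while asking with probability at most $\beta$. Their main learning guarantee \cite[Theorem~2]{pugnana} concerns a family of surrogate losses for training the three components together. If the classes $\mcF,\mcG,\mcS$ are closed under scaling and contain a triple with zero error, then minimising the surrogate drives the error to zero.

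This guarantee leaves two gaps. First, it says nothing when every triple makes some errors, and \cite{pugnana} lists Bayes-consistency and $\mcF\times\mcG\times\mcS$-consistency bounds as open problems. Bayes-consistent joint losses are now known \cite{regol,liu}, but their bounds compare with unrestricted classes and charge a fixed fee per request. Second, the guarantee does not involve the budget. The triple that it finds may ask on every input, and its accuracy may be lost when the budget is enforced afterwards.

In this paper, we close both gaps while assuming only closure under scaling. This requires a different kind of surrogate, one that looks at more than one example at a time.

\paragraph{Our contributions.}
First, we show that the theorem of \cite{pugnana} does not extend to any budget $\beta\in(0,1)$, for their losses or for any other loss on single examples (Section~\ref{sec:pointwise}, Theorem~\ref{thm:pointwise}). Then, we give a loss on pairs that satisfies a best-in-class consistency bound with constant one at every budget (Section~\ref{sec:budget}, Theorem~\ref{thm:pair}). This is our main result. It yields a finite-sample guarantee (Corollary~\ref{cor:sample}), and its one trainable scalar can be removed (Proposition~\ref{prop:free}). Lastly, we determine what bounded losses can do. They can be realisably consistent and Bayes-consistent under the budget, and best-in-class consistent up to an additive term (Theorem~\ref{thm:bounded}). That term cannot vanish, and we find its optimal size up to absolute constants (Theorem~\ref{thm:lower}).

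\section{Background}
\label{sec:background}

An example $z=(x,h,y)\sim P$ consists of an input, the human feedback and a label $y\in\{1,\dots,K\}$, with $K\ge2$. A hypothesis is a triple $q=(\tf,\tg,\ts)$ of measurable scores $\tf(x)\in\mathbb R^K$, $\tg(x,h)\in\mathbb R^K$ and $\ts(x)\in\mathbb R$. The predictors $f$ and $g$ return the first label of largest score, and $s(x)=\ind{\ts(x)>0}$. The error and the asking rate of $q$ are
\[
R(q)=\E\big[\ind{f(x)\ne y}(1-s(x))+\ind{g(x,h)\ne y}\,s(x)\big],\qquad r(q)=\E[s(x)].
\]
We write $t_+=\max\{t,0\}$, $t_-=\max\{-t,0\}$ and, throughout, $v=\beta(1-\beta)$.

A class $\mcQ=\mcF\times\mcG\times\mcS$ is \emph{closed under scaling} if each factor is closed under multiplication by positive constants. A triple is \emph{feasible} if $r(q)\le\beta$. It is \emph{tie-free} if, almost surely, $\ts\neq0$ and both $\tf$ and $\tg$ have a unique largest entry. A \emph{problem} is a pair $(P,\mcQ)$ in which $\mcQ$ is closed under scaling and contains a feasible tie-free triple. Its benchmark is
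\[
R^*_\beta=\inf\{R(q): q\in\mcQ\text{ is feasible and tie-free}\}.
\]
The scaling argument in \cite{pugnana} also needs its comparator to be tie-free. The restriction has no effect if the classes allow constant biases. Indeed, replace $\tf_k,\tg_k,\ts$ by $\tf_k-ck$, $\tg_k-ck$, $\ts-c$. This preserves feasibility, removes ties for all but countably many $c>0$, and recovers the original decisions pointwise as $c\downarrow0$. Learned triples are never required to be tie-free.

A learned triple may exceed the budget. Following \cite{pugnana}, we then raise its threshold so that it asks on the fraction $\beta$ of inputs with the largest $\ts$, breaking ties at random. Feasible triples are left unchanged. Let $R_\beta(q)$ be the error of the resulting system. Decisions change with probability $(r(q)-\beta)_+$, so
\begin{equation}\label{eq:T}
R_\beta(q)\le T_\beta(q):=R(q)+(r(q)-\beta)_+ .
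\end{equation}

A \emph{surrogate of order $m$} is a real-valued measurable function $L_\theta(o_1,\dots,o_m)$ of the scores and labels $o_i=(\tf(x_i),\tg(x_i,h_i),\ts(x_i),y_i)$ of $m$ independent examples. It may depend on $\beta$ and $K$. It may also have a parameter $\theta$, from an arbitrary set, that is minimised over together with $q$. Otherwise we call it \emph{parameter-free}. Surrogates of order one are \emph{pointwise}. We write $\mcE_L(q,\theta)=\E[L_\theta]$, and $\mcE_L^*$ for its infimum over $q\in\mcQ$ and $\theta$. The surrogate is \emph{consistent on a problem} if $\mcE^*_L$ is finite and
\[
\mcE_L(q_k,\theta_k)\to\mcE_L^*\quad\Longrightarrow\quad\limsup_k R_\beta(q_k)\le R^*_\beta .
\]
It is \emph{realisably consistent} if this holds whenever $R^*_\beta=0$, and \emph{Bayes-consistent} if it holds whenever $\mcQ$ contains all measurable triples. It is \emph{best-in-class consistent} if this holds on every problem. In these terms, \cite[Theorem~2]{pugnana} gives pointwise surrogates that are realisably consistent at $\beta=1$.

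\paragraph{Further related work.}
The closest results after \cite{pugnana} are those of Regol et al.~\cite{regol} and Liu et al.~\cite{liu}, who train classifiers and a router jointly with hinge losses. For two classifiers, \cite{liu} bounds the excess over the Bayes risk by $2(K-1)$ times the surrogate excess over unrestricted scores. Montreuil et al.~\cite{montreuil} prove a Bayes-consistency bound for fixed experts that can receive paid advice. For deferral to fixed experts, Mao et al.~\cite{mao24,mao25} combine realisable consistency with consistency bounds in the sense of \cite{awasthi}. Those bounds contain \emph{minimisability gaps}, terms that are generally nonzero for restricted classes. All of these results price requests with fees. Under explicit constraints, optimal rules have been characterised and approximated by thresholding or post-processing \cite{okati,charusaie,chzhen}.

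\paragraph{Other constrained learning frameworks.}
Rate constraints are often handled by Lagrangian games \cite{goh,cotter}, which over non-convex classes generally return mixtures of models. Our lower bounds concern the minimisation of one expected loss and do not apply to such procedures. SelectiveNet \cite{geifman} penalises the empirical coverage of a selector. Casalaina-Martin et al.~\cite{casalaina} showed that losses on several observations can elicit statistics that losses on one observation cannot. Theorem~\ref{thm:pointwise} is related to the convexity obstruction used in that literature \cite{osband}.

Our constructions use several known devices: the scaling argument of \cite{long}, the scaling limit of ramp losses \cite{mcallester}, exact penalties \cite{zangwill}, the quadratic variational form of the absolute value \cite{bach}, and the estimation of a squared mean from two independent copies \cite{hoeffding}. The ranking term in Theorem~\ref{thm:bounded} adapts an idea of Franc et al.~\cite{franc}, who learn rejection scores for a fixed classifier with a pairwise loss.

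\section{On the Inconsistency of Pointwise Surrogates}
\label{sec:pointwise}

Consider a task where $g$ is always right and $f$ is wrong on half of the inputs, which we call hard. Describe a selector with scores $\pm1$ by the masses $(a,b)$ of hard and easy inputs on which it asks. Take $\beta=1/2$ and compare three selectors. The selector $(1/4,0)$ is feasible and has error $1/4$. The selector $(1/2,1/2)$ always asks, so half of its requests are dropped and its error is also $1/4$. The selector $(1/3,1/6)$ spends the budget exactly and has error $1/6$. However,
\[
(1/3,\,1/6)=\tfrac23\,(1/4,\,0)+\tfrac13\,(1/2,\,1/2),
\]
and the risk of a pointwise loss is affine in $(a,b)$. Such a loss therefore rates one of the two worse selectors at least as well as the best one. The obstruction exists at every nontrivial budget, and a variant of it applies to realisable problems.

\begin{theorem}\label{thm:pointwise}
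Let $\beta\in(0,1)$.
\begin{itemize}
\item[$(a)$] No pointwise surrogate is realisably consistent.
\item[$(b)$] There is one problem on which every pointwise surrogate has a minimising sequence with $R_\beta(q_k)\ge R^*_\beta+v/4$ for all $k$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:pointwise} assumes no convexity, continuity or boundedness, and it allows trainable parameters. The problem in $(b)$ does not depend on the loss, so tuning a fee to the problem does not restore consistency. Appendices~\ref{app:example} and~\ref{app:pointwise} contain the derivation and the proof.

\section{Learning to Ask on a Budget}
\label{sec:budget}

We now show that a second example removes the obstruction. Let $\phi(t)=\exp(-t_+^2)$, a differentiable ramp that equals one for $t\le0$ and vanishes at infinity. Let
\[
\rho_f=\tf_y(x)-\log\sum_{k\ne y}\exp\tf_k(x)
\]
be the log-odds that the softmax of $\tf$ assigns to the true label, and define $\rho_g$ in the same way. We smooth the error and the decision to ask by
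\[
\ell(z)=\phi(\rho_f)\,\phi(\ts(x))+\phi(\rho_g)\,\phi(-\ts(x)),\qquad \pi(x)=\phi(-\ts(x)).
\]
Our loss has one trainable scalar $\theta\in(0,1]$:
\begin{equation}\label{eq:pair}
L^{pair}_\theta=\ell(z_1)+\frac{\big(\pi(x_1)-\beta+\theta\big)\big(\pi(x_2)-\beta+\theta\big)}{4\theta}.
\end{equation}
The second example enters only through $x_2$, so it needs neither a label nor human feedback.

\begin{theorem}\label{thm:pair}
Let $\beta\in[0,1]$ and $L=L^{pair}$. On every problem, $\mcE_L^*\in[0,1]$, and for all $q\in\mcQ$ and $\theta\in(0,1]$,
\begin{equation}\label{eq:main}
R_\beta(q)-R_\beta^*\;\le\;T_\beta(q)-R^*_\beta\;\le\;\mcE_L(q,\theta)-\mcE_L^* .
\end{equation}
In particular, $L^{pair}$ is best-in-class consistent, Bayes-consistent and realisably consistent.
\end{theorem}

Theorem~\ref{thm:pair} supplies the two guarantees left open in \cite{pugnana}, and does so for the budgeted objective. The type of guarantee proved there is the case $\beta=1$, $R^*_\beta=0$. On realisable problems, \eqref{eq:main} shows that the error and the budget violation both vanish even before the threshold is raised. If requests also carry a fee $c\ge0$, adding $c\,\pi(x)$ to $\ell$ gives the same bound for error plus fees, with the same proof. The proof is in Appendix~\ref{app:pair}.

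\subsection{How to Train with the Pairwise Loss}

\paragraph{Training on a sample.}
The factor $1/\theta$ makes $L^{pair}$ unbounded. It does not harm the statistical rate if we average over all pairs and keep $\theta$ away from zero.

\begin{corollary}\label{cor:sample}
Suppose that the error sets and the asking sets of the triples in $\mcQ$ form two families of VC dimension at most $d$, satisfying the usual measurability conditions. Given $N\ge2$ independent examples, average \eqref{eq:pair} over all ordered pairs of distinct indices. Let $(\hat q,\hat\theta)$ minimise this average over $\mcQ\times[N^{-1/2},1]$ to within $\varepsilon$. Then, for an absolute constant $c$ and with probability at least $1-\eta$,
\[
T_\beta(\hat q)\le R_\beta^*+\varepsilon+c\sqrt{\frac{d+\log(2/\eta)}{N}}.
\]
\end{corollary}

\paragraph{Training without the extra scalar.}
The scores $\tf$ and $\ts$ can be rescaled independently without changing any decision. Their relative scale can therefore store $\theta$. Define
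\begin{equation}\label{eq:tq}
t_q(x)=\min\left\{1,\ \frac{\log(e+\|\tf(x)\|)}{\log(e+|\ts(x)|)}\right\}\in(0,1].
\end{equation}

\begin{proposition}\label{prop:free}
Suppose that $\E(\log|\ts|)_+<\infty$ for every triple in $\mcQ$, and that $\E(\log\|\tf\|)_-<\infty$ for every tie-free one. Then the conclusion \eqref{eq:main} also holds for the parameter-free loss
\[
L^{pair}_{t_q(x_1)}+\tfrac12\big|1/t_q(x_1)-1/t_q(x_2)\big|.
\]
\end{proposition}

\subsection{How Much Bounded Losses Can Guarantee}

The surrogates of \cite{pugnana} take values in $[0,1]$. We now ask what such losses can achieve when they see a batch of $m$ examples. We say that $L$ has a \emph{$(C,\delta)$-bound} if, on every problem and for all $q$ and $\theta$,
\[
R_\beta(q)-R_\beta^*\le C\,\big(\mcE_L(q,\theta)-\mcE^*_L\big)+\delta .
\]

\begin{theorem}\label{thm:bounded}
Let $\beta\in(0,1)$, $m\ge2$ and $C\ge10^4$. There is a parameter-free surrogate of order $m$, with values in $[0,1]$, that
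\begin{itemize}
\item[$(a)$] is realisably consistent;
\item[$(b)$] is Bayes-consistent whenever the law of $x$ has no atoms;
\item[$(c)$] has a $(C,\delta)$-bound with $\delta=10^4\,(v+1/m)/(mC)$.
\end{itemize}
Moreover, the pointwise loss $(\ell+(1-\beta)\pi)/3\in[0,1]$ has a $(3,v)$-bound.
\end{theorem}

Thus the two classical guarantees hold exactly for a bounded loss on pairs, with no moment conditions. The additive term in $(c)$ cannot be removed.

\begin{theorem}\label{thm:lower}
Let $\beta\in(0,1)$, and let $L$ be any surrogate of order $m$ with values in $[0,1]$. Then
\begin{itemize}
\item[$(a)$] $L$ is not best-in-class consistent;
\item[$(b)$] every $(C,\delta)$-bound for $L$ with $C>0$ has $\delta\ge\frac1{576}\min\{v,\ (v+1/m)/(mC)\}$.
\end{itemize}
\end{theorem}

Let $\delta^*(\beta,m,C)$ be the infimum of the $\delta$ for which some $[0,1]$-valued surrogate of order $m$ has a $(C,\delta)$-bound. For all $\beta\in(0,1)$ and $C\ge10^4$, Theorems~\ref{thm:pointwise}, \ref{thm:bounded} and~\ref{thm:lower} give, up to absolute constants,
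\[
\delta^*(\beta,1,C)\asymp v,\qquad
\delta^*(\beta,m,C)\asymp\min\left\{v,\ \frac{v+1/m}{mC}\right\}\quad(m\ge2).
\]
These rates are the same with and without trainable parameters. For comparison, consider inserting the asking rate of a batch into the penalty in \eqref{eq:T}. At a selector that spends its budget exactly, the central limit theorem shows that this estimate has a bias of order $m^{-1/2}$. The optimal additive term decays like $m^{-1}$.

\section{Conclusions}

We extended the consistency guarantee for LtA from realisable problems without a budget to arbitrary problems with any budget. A loss on one example cannot provide this guarantee, and a loss on two examples provides it with constant one. For bounded losses, we found the optimal trade-off between the batch size, the constant in the bound and its additive term.

\paragraph{Limitations and future work.}
Like those of \cite{pugnana}, our losses are non-convex. We give no guarantee that gradient methods minimise them, and we have not tested them empirically. They depend on $\beta$, so each budget needs its own training run. The lower bounds are worst-case over classes closed under scaling, and particular classes may allow more. The constants in Theorems~\ref{thm:bounded} and~\ref{thm:lower} are not optimised, and we do not know whether Theorem~\ref{thm:bounded}$(b)$ can be extended to inputs with atoms.

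\appendix
\section{Proofs}

\subsection{Derivation of the example}
\label{app:example}

All our lower bounds use one family of problems. Fix $\nu\in(0,1)$ and let $x$ be uniform on $[0,1)$. Set $y=2$ if $x<\nu$ and $y=1$ otherwise, and let $h=y$. With $\mathbf e_k$ the standard basis vectors, take $\tf\equiv\mathbf e_1$ and $\tg(x,h)=\mathbf e_h$. For $p=(a,b)\in[0,\nu]\times[0,1-\nu]$, let $\ts_p$ equal $+1$ on $[0,a)\cup[\nu,\nu+b)$ and $-1$ elsewhere.

A triple \emph{of type $p$} is $(\alpha\tf,\alpha'\tg,\gamma\ts_p)$ with $\alpha,\alpha',\gamma>0$. It is tie-free, and it is feasible exactly when $a+b\le\beta$. Its positive selector scores are all equal, so excess requests are dropped uniformly at random. Hence
\[
R_\beta=\nu-G(p),\qquad G(p)=a\min\{1,\beta/(a+b)\},\qquad G(0,0)=0 .
\]
For any finite set of types, the triples of those types form a product class that is closed under scaling.

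Fix a surrogate of order $m$ and write $\omega=(\alpha,\alpha',\gamma,\theta)$. Given $\omega$, each $o_i$ is determined by the label and the sign of the selector. The four cases $(2,+),(1,+),(2,-),(1,-)$ have probabilities
\[
\mu_p=(a,\ b,\ \nu-a,\ 1-\nu-b).
\]
The surrogate risk $\Phi_\omega(p)$ is therefore the integral against $\mu_p^{\otimes m}$ of a function that does not depend on $p$. It is finite, and it is affine in $p$ if $m=1$. Put $\Phi(p)=\inf_\omega\Phi_\omega(p)$.

\begin{lemma}\label{lem:compare}
Let $p'$ be feasible, let $G(p)<G(p')$, and consider the problem with types $\{p,p'\}$. If $L$ is consistent on it, then $\Phi(p)>\Phi(p')>-\infty$. If $L$ is bounded and has a $(C,\delta)$-bound, then
\[
G(p')-G(p)\le C\,(\Phi(p)-\Phi(p'))_++\delta .
\]
\end{lemma}

\begin{proof}
Here $\mcE_L^*=\min\{\Phi(p),\Phi(p')\}$, and every triple of type $p$ has $R_\beta-R_\beta^*=G(p')-G(p)>0$. If $\Phi(p)\le\Phi(p')$, some minimising sequence consists of such triples, which contradicts consistency. Consistency also requires $\mcE^*_L$ to be finite. For the second claim, apply the bound to triples of type $p$ and take the infimum over $\omega$.
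\end{proof}

\subsection{Proof of Theorem~\ref{thm:pointwise}}
\label{app:pointwise}

\begin{proof}
$(a)$ Suppose that a pointwise $L$ is realisably consistent. Take $\nu=\beta/2$ and
\[
p_-=(\nu,0),\qquad p_0=(\nu,\beta-\nu),\qquad p_+=(\nu,1-\nu).
\]
Then $p_0=(1-\lambda)p_-+\lambda p_+$ for some $\lambda\in(0,1)$. Type $p_0$ is feasible with zero error, so every problem containing it is realisable. Since $G(p_+)=\nu\beta<\nu=G(p_0)$, Lemma~\ref{lem:compare} gives $\Phi(p_+)>\Phi(p_0)>-\infty$. We can thus choose $\omega$ with
\[
\Phi_\omega(p_0)<(1-\lambda)\Phi(p_0)+\lambda\Phi(p_+).
\]
As $\Phi_\omega$ is affine and $\Phi_\omega(p_+)\ge\Phi(p_+)$, it follows that $\Phi_\omega(p_-)<\Phi(p_0)$. By continuity of $\Phi_\omega$, the type $p=(\nu-\varepsilon,0)$ has $\Phi(p)\le\Phi_\omega(p)<\Phi(p_0)$ for small $\varepsilon>0$. But $G(p)=\nu-\varepsilon<G(p_0)$, which contradicts Lemma~\ref{lem:compare}.

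$(b)$ Take $\nu=1/2$, $\lambda=\beta/(2-\beta)$, and the problem with the three types
\[
p_-=(\beta/2,0),\qquad p_+=(1/2,1/2),\qquad p_0=(1-\lambda)p_-+\lambda p_+ .
\]
The coordinates of $p_0$ sum to $\beta$, so $p_0$ is feasible. We have $G(p_\pm)=\beta/2$ and $G(p_0)=\beta/2+v/(4-2\beta)$. For any pointwise surrogate, each $\Phi_\omega$ is affine, so $\min\{\Phi(p_-),\Phi(p_+)\}\le\Phi(p_0)$. Hence some minimising sequence has type $p_-$ or $p_+$. Its excess error is $v/(4-2\beta)\ge v/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pair}}
\label{app:pair}

Write $\tR(q)=\E[\ell(z)]$ and $\tr(q)=\E[\pi(x)]$. By \emph{scaling up} $q$ we mean passing to $(\alpha\tf,\alpha'\tg,\gamma\ts)$ with $\alpha,\alpha',\gamma\to\infty$ at any relative rates.

\begin{lemma}\label{lem:ramp}
Every triple satisfies $\tR(q)\ge R(q)$ and $\tr(q)\ge r(q)$. When a tie-free $q$ is scaled up, $\tR\to R(q)$ and $\tr\to r(q)$.
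\end{lemma}

\begin{proof}
If $f(x)\ne y$, then $\tf_k(x)\ge\tf_y(x)$ for some $k\ne y$. So $\rho_f\le0$ and $\phi(\rho_f)=1$ at every scale. If $y$ is the unique maximiser, then $\rho_f\to\infty$ under scaling and $\phi(\rho_f)\to0$. The same holds for $g$. Likewise, $\phi(\ts)\ge1-s$ and $\phi(-\ts)\ge s$, with equality in the limit wherever $\ts\ne0$. The inequalities follow by multiplying and taking expectations. The limits follow by bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
For $u\in\mathbb R$ and $\theta>0$,
\begin{equation}\label{eq:identity}
\frac{(u+\theta)^2}{4\theta}=u_++\frac{(\theta-|u|)^2}{4\theta}.
\end{equation}
The two factors in \eqref{eq:pair} are independent, and each has mean $\tr(q)-\beta+\theta$. Therefore
\[
\mcE_L(q,\theta)=\tR(q)+(\tr(q)-\beta)_++\frac{(\theta-|\tr(q)-\beta|)^2}{4\theta}\ \ge\ T_\beta(q)\ \ge\ 0,
\]
by Lemma~\ref{lem:ramp}. Now let $q^*\in\mcQ$ be feasible and tie-free. Scaling it up with $\theta$ fixed gives
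\[
\mcE_L^*\le R(q^*)+\frac{(\theta-(\beta-r(q^*)))^2}{4\theta}.
\]
Choose $\theta=\beta-r(q^*)$ if this is positive, and let $\theta\downarrow0$ otherwise. We obtain $\mcE_L^*\le R(q^*)$, and hence $\mcE_L^*\le R_\beta^*\le1$. Combining this with $\mcE_L(q,\theta)\ge T_\beta(q)$ and \eqref{eq:T} proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sample}}

\begin{proof}
Let $\hat T$ be $T_\beta$ under the empirical distribution. Let $\bar\ell$ and $\bar\pi$ be the sample means of $\ell$ and $\pi$, and let $\hat V=\frac1N\sum_i(\pi(x_i)-\bar\pi)^2\le1/4$. Expanding the sum over pairs shows that the training objective equals
\[
\bar\ell+\frac{(\bar\pi-\beta+\theta)^2}{4\theta}-\frac{\hat V}{4\theta(N-1)} .
\]
By Lemma~\ref{lem:ramp}, \eqref{eq:identity} and $\theta\ge N^{-1/2}$, this is at least $\hat T(q)-1/(8\sqrt N)$.

Fix a feasible tie-free $q^*$ with $R(q^*)\le R^*_\beta+N^{-1/2}$. Almost surely, it has no ties on the sample. Let $\hat r$ be its empirical asking rate, and scale it up with $\theta=\max\{|\hat r-\beta|,N^{-1/2}\}$. By \eqref{eq:identity}, the infimum of the objective is at most $\hat T(q^*)+1/(4\sqrt N)$. Thus $\hat T(\hat q)\le\hat T(q^*)+\varepsilon+N^{-1/2}$.

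We use the VC inequality \cite[Section~3]{boucheron}: over a family of sets of VC dimension at most $d$, with probability at least $1-\eta/2$, all empirical and true probabilities differ by at most an absolute constant times $\sqrt{(d+\log(2/\eta))/N}$. Applied to the error sets and to the asking sets, it gives a bound of the same order on $\sup_q|\hat T(q)-T_\beta(q)|$. The claim follows because $T_\beta(q^*)=R(q^*)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:free}}

We state the argument in a form that also serves for Theorem~\ref{thm:bounded}.

\begin{lemma}\label{lem:absorb}
Let $L_t$, $t\in(0,1]$, be a surrogate of order $m\ge2$ with $|L_t-L_{t'}|\le D(t,t')$ everywhere. Assume one of the following:
\begin{itemize}
\item[$(i)$] $L$ and $D$ are bounded, $D$ is continuous, and $D(t,t)=0$ for all $t$;
\item[$(ii)$] $L=L^{pair}$, $D(t,t')=\frac12|1/t-1/t'|$, and the conditions of Proposition~\ref{prop:free} hold.
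\end{itemize}
Then the parameter-free loss $L^\circ=L_{t_q(x_1)}+D(t_q(x_1),t_q(x_2))$ satisfies $\mcE_{L^\circ}(q)\ge\inf_t\mcE_L(q,t)$ for every $q\in\mcQ$. Moreover, if $q\in\mcQ$ is tie-free, $t\in(0,1]$ and $q_\gamma=(\gamma^t\tf,\gamma\tg,\gamma\ts)$, then
\[
\mcE_{L^\circ}(q_\gamma)-\mcE_L(q_\gamma,t)\to0\qquad\text{as }\gamma\to\infty .
\]
\end{lemma}

\begin{proof}
All terms below are integrable. In case $(ii)$, this follows from $1/t_q(x)\le\log(e+|\ts(x)|)$.

Let $x_0$ be a further independent input. Then
\[
L_{t_q(x_1)}+D(t_q(x_1),t_q(x_0))\ge L_{t_q(x_0)} .
\]
The left side has mean $\mcE_{L^\circ}(q)$, because $(x_1,x_0)$ and $(x_1,x_2)$ have the same law. The right side has mean $\E_{x_0}[\mcE_L(q,t_q(x_0))]\ge\inf_t\mcE_L(q,t)$. This proves the first claim.

For the second, $\tf\ne0$ and $\ts\ne0$ almost surely, so \eqref{eq:tq} gives $t_{q_\gamma}(x)\to t$ almost surely. At $q_\gamma$ we thus have
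\[
|L^\circ-L_t|\le D(t_{q_\gamma}(x_1),t)+D(t_{q_\gamma}(x_1),t_{q_\gamma}(x_2))\to0
\]
almost surely. In case $(i)$, bounded convergence finishes the proof. In case $(ii)$, for $\gamma\ge1$,
\[
\log(e+\gamma|\ts|)\le\log\gamma+\log(e+|\ts|),\qquad
t\log\gamma\le\log(e+\gamma^t\|\tf\|)+(\log\|\tf\|)_- .
\]
Hence $1/t_{q_\gamma}\le(1+(\log\|\tf\|)_-)/t+\log(e+|\ts|)$. This bound is integrable, so dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
The part of $L^{pair}_t$ that depends on $t$ is $(\pi(x_1)-\beta)(\pi(x_2)-\beta)/(4t)+t/4$. Since $|t-t'|\le|1/t-1/t'|$ on $(0,1]$, the function $D$ of case $(ii)$ bounds $|L^{pair}_t-L^{pair}_{t'}|$. The first claim of Lemma~\ref{lem:absorb} gives $\mcE_{L^\circ}(q)\ge T_\beta(q)$. The second lets us repeat the scaling step of Theorem~\ref{thm:pair}, which gives $\mcE^*_{L^\circ}\le R^*_\beta$.
\end{proof}

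\subsection{Proof of Theorem~\ref{thm:bounded}}

\begin{proof}
We start with the pointwise loss $L=(\ell+(1-\beta)\pi)/3$. Since $(r-\beta)_+\le(1-\beta)r$ on $[0,1]$, Lemma~\ref{lem:ramp} gives $T_\beta(q)\le3\mcE_L(q)$. Scaling up feasible tie-free triples gives $3\mcE_L^*\le R_\beta^*+v$. This proves the $(3,v)$-bound. The rest of the proof concerns $m\ge2$.

\medskip\noindent\textbf{Step 1: a bounded statistic that detects overspending.}
Let $n=\lfloor m/2\rfloor\ge m/3$ and $\kappa=\sqrt{nv+1}$. Define
\[
j(k)=\min\left\{1,\left(\frac12+\frac{k-n\beta}{8\kappa}\right)_+\right\},\qquad
B(r)=\E\,j(\mathrm{Bin}(n,r)),\qquad \Lambda(r)=(B(r)-B(\beta))_+^2 .
\]
We have $B'(r)=n\,\E[j(Z+1)-j(Z)]$ with $Z\sim\mathrm{Bin}(n-1,r)$. So $B$ and $\Lambda$ are non-decreasing, and $\Lambda=0$ on $[0,\beta]$.

Let $\beta\le r\le\min\{1,\beta+\kappa/n\}$. Then $\mathrm{Var}(Z)\le n(v+r-\beta)\le2\kappa^2$ and $\E Z-n\beta\in[-1,\kappa]$. Hence $\E(Z-n\beta)^2\le3\kappa^2$, and $|Z-n\beta|\le3\kappa$ with probability at least $2/3$. On that event $j(Z+1)-j(Z)=1/(8\kappa)$, because $\kappa\ge1$. Thus $B'(r)\ge n/(12\kappa)$ on this interval. Integrating and using monotonicity, we get
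\begin{equation}\label{eq:Lambda}
\Lambda(r)\ge\frac1{144}\min\left\{1,\ \frac{n^2(r-\beta)_+^2}{\kappa^2}\right\}\qquad\text{for all }r\in[0,1].
\end{equation}

\medskip\noindent\textbf{Step 2: the loss.}
Let $J$ be the mean of $j(\xi_1+\dots+\xi_n)$ over independent $\xi_i\sim\mathrm{Bernoulli}(\pi(x_i))$, given the inputs. It is a polynomial in $\pi(x_1),\dots,\pi(x_n)$. Define $J'$ in the same way from $x_{n+1},\dots,x_{2n}$. Then $J,J'\in[0,1]$ are independent, and each has mean $B(\tr(q))$. With $\sigma(t)=1/(1+e^{-t})$, and with $\rho_f,\rho_g$ evaluated at $z_1$, put
\[
\ell^{rank}=\phi(\rho_f)\,\sigma\big(\ts(x_2)-\ts(x_1)\big)+\phi(\rho_g)\,\sigma\big(\ts(x_1)-\ts(x_2)\big)\in[0,1],\qquad A(q)=\E[\ell^{rank}].
\]
Let $W=C/14\ge288$. For $\theta\in(-1,1]$ define
\[
L_\theta=\ell(z_1)+W\Big[(J-B(\beta)+\theta)(J'-B(\beta)+\theta)+\theta_-^2\,(1+\ell^{rank})\Big].
\]
This loss lies in $[-W/4,\,2+6W]$ and is $8W$-Lipschitz in $\theta$. Substitute $\theta=2t-1$ and apply Lemma~\ref{lem:absorb}$(i)$ with $D(t,t')=W\min\{7,16|t-t'|\}$. The result is a parameter-free loss $L^\circ\in[-W/4,\,2+13W]$. The surrogate in the theorem is $(L^\circ+W/4)/C\in[0,1]$. It suffices to prove $(a)$ and $(b)$ for $L^\circ$, together with a $(1,\delta)$-bound.

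With $u=B(\tr(q))-B(\beta)\in[-1,1]$, we have
\[
\mcE_L(q,\theta)=\tR(q)+W\big[(u+\theta)^2+\theta_-^2(1+A(q))\big].
\]
The minimum is attained at $\theta=-u$ if $u\le0$, and at $\theta=-u/(2+A(q))$ otherwise. It equals $\tR(q)+W\psi(A(q))\Lambda(\tr(q))$, where $\psi(A)=(1+A)/(2+A)\ge1/2$. Lemmas~\ref{lem:ramp} and~\ref{lem:absorb} now give
\begin{equation}\label{eq:sound}
\mcE_{L^\circ}(q)\ge R(q)+W\psi(A(q))\,\Lambda(r(q))\qquad\text{for all }q\in\mcQ .
\end{equation}

Let $\chi=\ind{\ts(x_1)>\ts(x_2)}+\frac12\ind{\ts(x_1)=\ts(x_2)}$, and define
\[
A_\infty(q)=\E\big[\ind{f(x_1)\ne y_1}(1-\chi)+\ind{g(x_1,h_1)\ne y_1}\,\chi\big].
\]
When a tie-free $q$ is scaled up, $A\to A_\infty(q)$ by bounded convergence. Fix the $\theta$ that is optimal for the limiting values, and use the second claim of Lemma~\ref{lem:absorb}. This yields
\begin{equation}\label{eq:tight}
\mcE^*_{L^\circ}\le R(q)+W\psi(A_\infty(q))\,\Lambda(r(q))\qquad\text{for all tie-free }q\in\mcQ .
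\end{equation}
In particular, $0\le\mcE^*_{L^\circ}\le R^*_\beta$.

\medskip\noindent\textbf{Step 3: parts $(a)$ and $(c)$.}
If $R^*_\beta=0$, then $\mcE^*_{L^\circ}=0$. By \eqref{eq:Lambda} and \eqref{eq:sound}, every minimising sequence has $R(q_k)\to0$ and $(r(q_k)-\beta)_+\to0$. With \eqref{eq:T}, this proves $(a)$.

Let $w=W/288\ge1$. For $t\in[0,1]$ we have $w\ge t$ and $wn^2t^2/\kappa^2\ge t-\kappa^2/(4wn^2)$. So \eqref{eq:Lambda} and \eqref{eq:sound} give $\mcE_{L^\circ}(q)\ge T_\beta(q)-\kappa^2/(4wn^2)$, where
\[
\frac{\kappa^2}{4wn^2}=1008\,\frac{v+1/n}{nC}\le9072\,\frac{v+1/m}{mC}.
\]
Together with $\mcE^*_{L^\circ}\le R^*_\beta$, this proves $(c)$.

\medskip\noindent\textbf{Step 4: the ranking term.}
From now on, $\mcQ$ contains all measurable triples and the law of $x$ has no atoms. Let $e_f(x)$ and $e_g(x)$ be the error probabilities of $f$ and $g$ given $x$. They are at least
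\[
e_f^*(x)=1-\max_kP(y=k\mid x),\qquad e_g^*(x)=\E\big[1-\max_kP(y=k\mid x,h)\,\big|\,x\big],
\]
with equality for the Bayes predictors. By Jensen's inequality, $\Delta=e_f^*-e_g^*\ge0$.

For $b\in[0,1]$, let $V(b)$ be the smallest error of a system that asks with probability exactly $b$, where the selector may be randomised. It is attained by using the Bayes predictors and asking where $\Delta$ is largest. Since $\Delta\ge0$, $V$ is non-increasing, so $V(\beta)\le R^*_\beta$.

As there are no atoms, we can choose $\tau\in[0,1]$ and a set $S_b$ of probability $b$ with $\{\Delta>\tau\}\subseteq S_b\subseteq\{\Delta\ge\tau\}$. Let $q^b$ consist of one-hot scores for the Bayes predictors and the selector $\ts=\Delta-\tau+2\ind{x\in S_b}-1$. This triple is tie-free, with $r(q^b)=b$ and $R(q^b)=V(b)$. Its selector satisfies
\begin{equation}\label{eq:order}
\Delta(x)>\Delta(x')\ \Longrightarrow\ \ts(x)>\ts(x') .
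\end{equation}

For any triple $q$, let $U$ be the rank of $\ts(x_1)$ in the law of $\ts$, randomised within ties. Then $U$ is uniform on $[0,1]$, and $\E[U\mid z_1]=\E[\chi\mid z_1]$. Let $V_q(b)$ be the error of the predictors of $q$ when we ask on $\{U>1-b\}$. These events are nested, so $V_q$ is $1$-Lipschitz. We also have
\[
V_q\ge V,\qquad\int_0^1V_q(b)\,db=A_\infty(q),\qquad V_q(\beta)=R_\beta(q)\ \text{ if }r(q)>\beta .
\]
By \eqref{eq:order}, the function $V_{q^b}$ equals $V$. Hence $V$ is $1$-Lipschitz, and $A_\infty(q^b)=A^*:=\int_0^1V$ for every $b$.

Next we compare $A$ with $A_\infty$. Define
\[
\Xi=\min\{e_g^*(x_1)+e_f^*(x_2),\ e_g^*(x_2)+e_f^*(x_1)\},\qquad \Gamma=e_g(x_1)+e_f(x_2)-\Xi\ge0 .
\]
Exchanging $x_1$ and $x_2$ preserves $\Xi$ and turns $\chi$ into $1-\chi$. It acts in the same way on $\sigma_{12}=\sigma(\ts(x_1)-\ts(x_2))$. Exchanging them in the terms that involve $f$ therefore gives
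\[
A_\infty(q)=\tfrac12\E[\Xi]+\E[\chi\,\Gamma],\qquad A(q)\ge\tfrac12\E[\Xi]+\E[\sigma_{12}\,\Gamma].
\]
For $q^b$ we have $\Gamma=(\Delta(x_2)-\Delta(x_1))_+$, so $\chi\Gamma=0$ by \eqref{eq:order}. Thus $A^*=\frac12\E[\Xi]$. Since $\chi\le2\sigma_{12}$, every $q$ satisfies
\begin{equation}\label{eq:area}
0\le\int_0^1(V_q-V)=A_\infty(q)-A^*\le2\,(A(q)-A^*).
\end{equation}

\medskip\noindent\textbf{Step 5: part $(b)$.}
Let $M=\inf_b\{V(b)+W\psi(A^*)\Lambda(b)\}$. Applying \eqref{eq:tight} to the triples $q^b$ gives $\mcE^*_{L^\circ}\le M\le V(\beta)$. From \eqref{eq:sound} and $R(q)\ge V(r(q))$ we get
\[
\mcE_{L^\circ}(q)\ge M+W\big(\psi(A(q))-\psi(A^*)\big)\Lambda(r(q)).
\]
The last term is non-negative by \eqref{eq:area}, so it tends to zero along any minimising sequence $q_k$. By compactness, it suffices to treat subsequences on which $r(q_k)$ converges to some $b$.

\textbf{Case 1:} $b\le\beta$. By \eqref{eq:T} and \eqref{eq:sound}, $R_\beta(q_k)\le\mcE_{L^\circ}(q_k)+o(1)$. Hence $\limsup R_\beta(q_k)\le V(\beta)$.

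\textbf{Case 2:} $b>\beta$. Then $\Lambda(b)>0$ by \eqref{eq:Lambda}, so $A(q_k)\to A^*$. The functions $V_{q_k}-V$ are non-negative and $2$-Lipschitz, and their integrals tend to zero by \eqref{eq:area}. They therefore tend to zero uniformly. For large $k$ we have $r(q_k)>\beta$, so $R_\beta(q_k)=V_{q_k}(\beta)\to V(\beta)$.

Since $V(\beta)\le R^*_\beta$, part $(b)$ follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Appendix~\ref{app:example} with $\nu=1/2$. We find a line through the budget boundary along which the error grows linearly in both directions. We then show that a bounded surrogate grows at most quadratically in one of them.

\begin{proof}
Let $I=\{a:0<a<1/2,\ 0<\beta-a<1/2\}$, an open interval containing $\beta/2$. For $a_0\in I$, put $\lambda=a_0/(2\beta)\in(0,1/2)$ and
\[
p_0=(a_0,\beta-a_0),\qquad p_\pm=p_0\pm u\,(\lambda,1-\lambda),
\]
where $0<u\le\beta/2$ is small enough that $p_\pm\in[0,1/2]^2$. The type $p_0$ is feasible with $G(p_0)=a_0$. Direct calculation gives $G(p_-)=a_0-\lambda u$ and $G(p_+)=a_0-\lambda u\beta/(\beta+u)$. Thus
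\begin{equation}\label{eq:kink}
G(p_\pm)\le a_0-\tfrac23\lambda u .
\end{equation}

Write $\mu=\mu_{p_0}$ and $\mu_{p_\pm}=\mu\pm\xi$. The signed measure $\xi$ has total mass zero and $\|\xi\|_1=2u$. Let $X=\sum_c\xi(c)^2/\mu(c)$, where $c$ runs over the four cases, and let
\[
\zeta=\tfrac12\big(\mu_{p_+}^{\otimes m}+\mu_{p_-}^{\otimes m}\big)-\mu^{\otimes m}.
\]
Expanding the products writes $\zeta$ as a sum over the non-empty subsets of $\{1,\dots,m\}$ of even size. Each term has a factor $\xi$ in the coordinates of the subset and a factor $\mu$ elsewhere. The densities of these terms are orthogonal in $L^2(\mu^{\otimes m})$, because $\xi$ has total mass zero. The triangle inequality and the Cauchy--Schwarz inequality give, respectively,
\[
\|\zeta\|_1\le\sum_{i\ge1}\binom m{2i}(2u)^{2i}\le\cosh(2mu)-1,\qquad
\|\zeta\|_1^2\le\sum_{i\ge1}\binom m{2i}X^{2i}\le\cosh(mX)-1 .
\]
We also have $\|\zeta\|_1\le2$, and $\cosh t-1\le t^2$ on $[0,2]$. Hence $\|\zeta\|_1\le\min\{4m^2u^2,mX\}$.

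Since $\zeta$ has total mass zero and $L\in[0,1]$, every $\omega$ satisfies
$\frac12(\Phi_\omega(p_+)+\Phi_\omega(p_-))\le\Phi_\omega(p_0)+\frac12\|\zeta\|_1$. Taking infima gives
\begin{equation}\label{eq:smooth}
\min\{\Phi(p_+),\Phi(p_-)\}\le\Phi(p_0)+\min\{2m^2u^2,\ mX/2\}.
\end{equation}

$(a)$ Suppose that $L$ is best-in-class consistent, and let $F(a)=\Phi(a,\beta-a)$ for $a\in I$. By Lemma~\ref{lem:compare}, $F$ is strictly decreasing. It is also Lipschitz, because $|\Phi_\omega(p)-\Phi_\omega(p')|\le m\|\mu_p-\mu_{p'}\|_1$ for every $\omega$. So $F$ is absolutely continuous, and $F'(a_0)$ exists and is negative at some $a_0\in I$.

Use this $a_0$ above. By \eqref{eq:kink}, $G(p_\pm)<a_0-\lambda u/2$. For small $u$, Lemma~\ref{lem:compare} then gives
\[
\min\{\Phi(p_+),\Phi(p_-)\}>F(a_0-\lambda u/2)=\Phi(p_0)+\tfrac12\lambda\,|F'(a_0)|\,u+o(u).
\]
This contradicts \eqref{eq:smooth} as $u\downarrow0$.

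$(b)$ Take $a_0=\beta/2$, so that $\lambda=1/4$. Every $u\in(0,v/2]$ is then admissible. Here $\mu=\frac12(\beta,\beta,1-\beta,1-\beta)$ and $\xi=\frac u4(1,3,-1,-3)$, so $X=5u^2/(4v)$. The last term of \eqref{eq:smooth} is therefore at most
\[
2mu^2\min\{m,1/v\}\le\frac{4mu^2}{v+1/m}.
\]
Apply Lemma~\ref{lem:compare} with $p'=p_0$ and with $p$ the one of $p_\pm$ that has the smaller $\Phi$. By \eqref{eq:kink} and \eqref{eq:smooth},
\[
\delta\ge\frac u6-\frac{4Cmu^2}{v+1/m}.
\]
The choice $u=\min\{v/2,\ (v+1/m)/(48mC)\}$ gives $\delta\ge u/12$, which proves the claim.
\end{proof}

\end{document}
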